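\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\bp{{\bm p}}
\def\bt{{\bm t}}
\def\bV{{\bm V}}
\def\cA{{\mathcal A}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cK{{\mathcal K}}
\def\cT{{\mathcal T}}
\def\cW{{\mathcal W}}
\def\cX{{\mathcal X}}
\def\E{{\mathbb E}}
\def\U{{\mathbb U}}
\def\one{{\mathbf 1}}
\def\Ber{\mathrm{Ber}}

\begin{document}

\title{Counting Two-Dimensional Blocks with Given\\ Subblock Frequencies over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression by substring enumeration (CSE) first sends the frequencies of small patterns.
The cost that remains is the logarithm of the number of inputs with those frequencies.
In one dimension this number is given by the BEST theorem and Whittle's formula,
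which have no known counterpart on a two-dimensional flat torus.
We prove an upper bound for every fixed alphabet size $q$ above an absolute (and very large) constant.
As $k\to\infty$, for every $m\times n$ block with $m,n\ge k^2$, the number of blocks with the same
$k\times k$ subblock frequencies $N(w)$ is at most
$q^{mn}e^{o(mn)}\prod_w N(w)^{N(w)}e^{-N(w)}/N(w)!$.
In particular, for such $q$ there are at most $(q/e+o(1))^{mn}$ de Bruijn tori,
which is exponentially fewer than there are de Bruijn sequences of the same size.
The bound is attained: if $mn=q^{k^2}$, the number of blocks containing all but a slowly vanishing
fraction of the patterns is $(q/e+o(1))^{mn}$.
\end{abstract}

\section{Introduction}
Compression by substring enumeration (CSE) was introduced by Dub\'e and Beaudoin~\cite{DB10},
and Yokoo~\cite{Yo11} gave a universal version whose coding probabilities are ratios of sizes of type classes.
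Ota and Morita~\cite{OM17} carried the method to two-dimensional (2D) sources by counting subblocks on a flat torus.
Once their encoder has sent the frequencies of the small subblocks, the rest of the codeword
is an index into the set of blocks that share those frequencies.
The size of this set therefore governs the code.

For one-dimensional (1D) sources the size is known exactly~\cite{AB51,Wh55}. Much less is known in two dimensions.
Baryshnikov, Duda, and Szpankowski~\cite{BDS16} found the order of the number of types for a fixed subblock shape.
In~\cite{DL22,NY25,DPZ23} it is determined how large the subblocks must be for them to identify a random block.
These results do not give the size of a prescribed class.
A classical example is the class of \emph{de Bruijn tori}, or \emph{perfect maps},
in which every $k\times k$ pattern occurs exactly once.
They have been studied since 1962~\cite{RS62,FFMS85,HI93}, but as far as we know
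the literature has no upper bound on their number with a better exponent than the 1D one.

In this paper, we bound the size of every class when the alphabet size $q$ is fixed and larger than an absolute constant,
$k\to\infty$, and both sides of the block are at least $k^2$.
Up to an error of $o(1)$ per pixel, each pattern that occurs $t$ times saves $\log(t!\,e^t/t^t)$ nats
(Theorem~\ref{th:main}). Thus every distinct subblock saves at least one nat,
and the number of de Bruijn tori is at most $(q/e+o(1))^{mn}$.
We also show that $q/e$ is the exact growth rate of nearly perfect maps (Theorem~\ref{th:tight}),
so that one nat cannot be replaced by a larger constant.

The inequality is false in one dimension for every $q$.
It is also false in two dimensions for $q=2$, since binary de Bruijn tori exist~\cite{FFMS85} and $2/e<1$.
Some condition on $q$ is therefore needed, although ours, $\log q\ge10^5$, is surely far from the best one.
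We prove no lower bound for maps that are exactly perfect.

The proof starts from the random-order entropy method of Radhakrishnan~\cite{Ra97},
in the form used by Luria~\cite{Lu17} for hypergraph matchings.
That method loses a constant per pixel here, so we apply it to two halves of the block separately,
and we show that the set of patterns used by one half is nearly uniform unless the block can be compressed further.
This step borrows the second moment proof of the spread lemma~\cite{MNSZ22}
and the use of entropy as a function of an erasure probability, as in~\cite{KKMPSU17}.
The count of overlapping windows in Lemma~\ref{le:plant} is similar to the repeat covers of~\cite{MP14}.

\section{Basic Notations and Definitions}
\subsection{Block, Frequency, and Type Class}
Let $\cX$ be an alphabet of size $q$ and let $\cX^{[m,n]}$ be the set of $m\times n$ blocks.
A \emph{pattern} is an element of $\cX^{[k,k]}$, and $Q:=q^{k^2}$ is the number of patterns.
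We regard $\bp\in\cX^{[m,n]}$ as a flat torus and write $N(w|\bp)$ for the number of its $mn$ positions
at which the pattern $w$ occurs. The \emph{type class} of $\bp$ is
\[
\cT(\bp,k):=\{\bp'\in\cX^{[m,n]}: N(w|\bp')=N(w|\bp)\text{ for all patterns }w\}.
\]
The class of~\cite{OM17} consists of the primitive members of this set, so upper bounds apply to it as well.

Logarithms are natural, $h$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy.
Throughout, $q$ is fixed and $k\to\infty$. The $o(\cdot)$ terms are uniform in all other parameters.

\subsection{Tile, Token, and Cover}
Let $L:=k\lceil\log k\rceil$ and $\ell:=(L-k+1)^2$.
A \emph{tile} is an $L\times L$ block, not regarded as a torus.
Its $\ell$ squares of size $k\times k$ are its \emph{windows}, and each window shows a pattern.

Give each pattern $w$ a number $c_w\in\{0,1,\dots,k\}$ of distinguishable \emph{tokens}, and assume that $M:=\sum_wc_w\ge1$.
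We consider a sequence $\xi$ of \emph{items}, namely $B\ge1$ tiles and $b\ge0$ \emph{singles}.
A single carries one token. A window showing $w$ carries one token of $w$ if $c_w\ge1$, and no token otherwise.
Under the \emph{reference law} $\U$, the pixels are independent and uniform,
and each window and each single chooses independently and uniformly among the tokens it may carry.
We put $\Lambda:=BL^2+M$.

The sequence $\xi$ is a \emph{cover} if every token is carried exactly once.
The item that carries a token is then its \emph{owner}.
We let $\xi$ have the law $P$ obtained by conditioning $\U$ on being a cover, assuming that covers exist.
Thus $D(P\|\U)=-\log\U(\text{cover})$, and $P$ is invariant under permutations of the tiles and of the singles.

\subsection{Time, Half, and Label}
Give the items independent uniform \emph{times} $\bt=(t_i)$ in $[0,1)$, independent of $\xi$.
The items with $t_i<1/2$ form the \emph{half} $\xi_0$, and the others form the half $\xi_1$.
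An item is \emph{earlier} than item $i$ if it is in the same half and has a smaller time.
Put $\tau_i:=t_i\bmod 1/2$. Given $t_i$, the other items are earlier than $i$ independently with probability $\tau_i$.

For $j=0,1$, let $D_j$ be the relative entropy of the law of $\xi_j$ under $P$
with respect to its law under $\U$, averaged over $\bt$.
For a single $i$, consider the law of its token given $\bt$ and the earlier items.
Let $\Gamma_i$ be its expected relative entropy with respect to the uniform law on the tokens not owned by earlier items.
Let $\Gamma\ge0$ be the sum of $\Gamma_i$ over the singles.

We use two ways of giving each token $a$ a \emph{label} $Y_a\in\{0,1\}$.
\begin{itemize}
\item[(L1)] $Y_a=1$ if and only if the owner of $a$ has time less than $\beta:=1/2$.
\item[(L2)] $Y_a=1$ if and only if the owner of $a$ is a tile and has time less than $\beta:=1/4$.
\end{itemize}
The second one is needed only in Section~\ref{sec:tight}.

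\subsection{Standard Inequalities}
Let $\Ber(x)$ be the law of a random subset that contains each element independently with probability $x$.
We identify sets with their indicator vectors, and \emph{distance} between such vectors is the $\ell_1$ distance.
\begin{itemize}
\item[(F1)] A random subset of an $M$-element set with mean size $y$ has entropy at most $Mh(y/M)$.
\item[(F2)] (Marton~\cite{Ma86}) Any law $\mu$ on $\{0,1\}^M$ can be coupled with $\Ber(x)$
at expected distance at most $\sqrt{M D(\mu\|\Ber(x))}$.
\item[(F3)] (Han~\cite{Ha78}) If $T\sim\Ber(s)$ is independent of $(Y,F)$, then $H(Y_T|T,F)$ is a concave function of $s$.
Indeed, its derivative is $\sum_aH(Y_a|Y_{T\setminus\{a\}},T,F)$, which is nonincreasing.
\end{itemize}

\section{Review of Conventional Bounds}
This section is not used in the proofs.
In one dimension, there are $(q!)^{n/q}$ words of length $n=q^k$ that contain every word of length $k$ once, read cyclically~\cite{AB51}.
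The growth rate $(q!)^{1/q}$ is strictly larger than $q/e$.

In two dimensions, Lemma~2 of~\cite{OM17} bounds the logarithm of the class size
by $mn/k^2$ times the entropy of the empirical law of the patterns.
For a de Bruijn torus this is the trivial bound $mn\log q$.
One does better by scanning the torus and recording, for each pattern with its last pixel deleted,
the order in which its $q$ completions appear. This gives the 1D rate $(q!)^{1/q}$.

The entropy method reveals tiles in a random order.
At time $t$, a run of $r$ pixels has about $(q(1-t))^r$ values whose windows are all unused, and the true value is always available.
Hence the method can at best give
\[
\int_0^1\max\{0,\log(q(1-t))\}\,dt=\log q-1+\frac1q
\]
nats per pixel. To reach $\log q-1$, one has to show that most partial arrangements cannot be completed.

\section{Proposed Code}\label{sec:code}
We now describe a code for one half of a cover. It serves only as a counting device, so we use ideal codeword lengths.

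A \emph{scan} is the order that reads the rows of a tile from top to bottom, each from left to right,
or one of the seven images of this order under the symmetries of the square.
We give the definitions for the first scan; the others follow by symmetry.
Let $r:=\lceil\log k\rceil$. The \emph{last pixel} of a window is its bottom right pixel.
In each row, we split the last pixels into runs of $r$ consecutive pixels, called \emph{chunks}, leaving fewer than $r$ over.
A token is \emph{close} to a window if their patterns agree outside the last $r$ pixels of the bottom row.

A window $u$ is \emph{repeated} if another window of the same tile has the same top $k-1$ rows.
It is \emph{crossed} if there is a window $u'$, lying between $1$ and $r-1$ steps to the left of $u$,
such that some other tile owns both a token close to $u$ and a token close to $u'$.
Let $\chi$ be the expected number of windows that are repeated or crossed.

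The decoder knows $\bt$ and a further random variable $F$.
A \emph{hint system} is a random family of disjoint rectangles in the tiles, each of width at least $k/3$,
together with a self-delimiting \emph{hint} for each rectangle $\Pi$.
The hint has length at most $\frac{16}{17}|\Pi|\log q$ and gives the position of $\Pi$.
Each pixel of $\Pi$ must be computable, by a fixed rule, from the hint, $F$, the earlier items,
and the preceding pixels of its tile. Let $A$ be the expected total area of the rectangles.

The items of a half are encoded in the order of their times.
\begin{description}
\item[(P-i)] A single is encoded with its conditional law given $\bt$ and the earlier items.
\item[(P-ii)] For a tile $i$, send the number of its rectangles and their hints.
Then follow the scan, sending the token of a window together with its last pixel.
\begin{enumerate}
\item A pixel outside the chunks is encoded, together with its token, with the reference law.
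\item For a chunk contained in a rectangle, only the tokens are encoded, with the reference law.
\item For any other chunk, let $z$ range over the possible values of its pixels and tokens.
Let $\U(z)$ be the reference probability of $z$ given the preceding pixels, and let $|z|$ be its number of tokens.
Put $\omega(z):=(1-\tau_i)^{-|z|}$ if these tokens are distinct and none is owned by an earlier item, and $\omega(z):=0$ otherwise.
Encode the chunk with the probability
\begin{equation}
\U(z)\omega(z)/Z,\qquad Z:=\sum_{z'}\U(z')\omega(z').\label{eq:prob}
\end{equation}
\end{enumerate}
\end{description}
Since $\xi$ is a cover, the true value of $z$ has positive probability.

\section{Evaluation of the Proposed Code}
Our main result is the following, where $0^0=1$.

\begin{theorem}\label{th:main}
Let $q$ be fixed with $\log q\ge10^5$. As $k\to\infty$, uniformly over $m,n\ge k^2$ and $\bp\in\cX^{[m,n]}$,
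\[
|\cT(\bp,k)|\le q^{mn}\,e^{o(mn)}\prod_{w\in\cX^{[k,k]}}\frac{N(w|\bp)^{N(w|\bp)}\,e^{-N(w|\bp)}}{N(w|\bp)!}.
\]
\end{theorem}

The sequence $t^te^{-t}/t!$ is decreasing and equals $1/e$ at $t=1$. This gives the next corollary.

\begin{corollary}\label{co:db}
Under the same assumptions, if $d$ distinct patterns occur in $\bp$, then $\log|\cT(\bp,k)|\le mn\log q-d+o(mn)$.
In particular, if $mn=q^{k^2}$, there are at most $(q/e+o(1))^{mn}$ de Bruijn tori of size $m\times n$.
\end{corollary}

The saving is of order $mn$ when $d$ is of order $mn$, and is within the error term otherwise.
The proof of Theorem~\ref{th:main} takes four lemmas. From now on, we assume that $\log q\ge10^5$.

\subsection{Codeword Length}
\begin{lemma}\label{le:code}
For every scan, every $F$, and every hint system,
\[
D_0+D_1\ge M(1-\log2)+\Gamma+A\Bigl(\frac{\log q}{17}-\log2\Bigr)-\chi\log2-2H(F)-o(\Lambda).
\]
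\end{lemma}
\begin{IEEEproof}
Define the \emph{gain} on $\xi_j$ as $-\log\U(\xi_j)$ minus the codeword length.
The entropy $H(\xi_j|\bt)$ is at most $H(F)$ plus the expected length.
Hence $D_j$ is at least the expected gain minus $H(F)$. We add up the gains on both halves.

For a single $i$, let $M_i$ be the number of tokens not owned by earlier items.
Then $\E[M_i|t_i]\le(1-\tau_i)(M+1)$. By Jensen's inequality, the expected gain is
\[
\E\log(M/M_i)+\Gamma_i\ge\E\log\frac1{1-\tau_i}+\Gamma_i-\frac1M .
\]
The gain on a chunk in case 3) is $|z|\log\frac1{1-\tau_i}-\log Z$.
So we credit each token with $\log\frac1{1-\tau_i}$, where $i$ is its owner.
The expected total credit is $2M\int_0^{1/2}\log\frac1{1-\tau}\,d\tau=M(1-\log2)$.
The tokens in cases 1) and 2) do not earn their credit, which loses at most $(A+o(\Lambda))\log2$.
All but a fraction $O(r/k)$ of each rectangle consists of whole chunks.
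Hence the omitted pixels, less the hints and the numbers of rectangles, gain at least $\frac1{17}A\log q-o(\Lambda)$.

It remains to bound $\log Z$. We define $Z$ by (\ref{eq:prob}) for every chunk, whether or not it is in case 3).
Condition on $\xi$ and $t_i$, and let $\chi'$ be the number of repeated or crossed windows whose last pixel is in the chunk.
If the tokens of $z$ are distinct and have $v$ distinct owners other than $i$, then $\E\,\omega(z)=(1-\tau_i)^{v-|z|}\le2^{|z|-v}$.
List these tokens from left to right.
Then $|z|-v$ counts those that are owned by $i$ or share an owner with a preceding one.
For each such token, either its window is repeated or crossed, or it is the true token of its window.
In the last case, the pixels of $z$ agree with the true pixels up to the last pixel of that window.
Therefore $|z|-v\le\chi'+l$, where $l$ is the length of the common prefix of the pixels of $z$ and the true ones. It follows that
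\[
\E Z\le2^{\chi'}\sum_{l\ge0}(2/q)^l\le3\cdot2^{\chi'},\qquad \E\log(1+Z)\le(\chi'+2)\log2 .
\]
There are at most $\Lambda/r$ chunks, so the sum of $\E\log(1+Z)$ over all of them is at most $\chi\log2+o(\Lambda)$.
\end{IEEEproof}

\subsection{Prediction of a Label}
Fix one of the labelings (L1) and (L2). All tokens of a tile have the same label.
We show that this is of little use for predicting one label from the others, unless the labels reveal parts of the tile.

The \emph{pieces} of a window $u$ are the following sets of pixels.
Along each side of $u$, just outside it, we take the two segments of length $\lfloor k/2\rfloor$ that start at the two ends of that side.
These are the eight \emph{near} pieces.
The \emph{far} pieces are the squares of a fixed grid of mesh $\lfloor k/4\rfloor$ that are disjoint from $u$.
So $u$ has at most $J=O(\log^2k)$ pieces in its tile.
Every other window of the tile contains one of them:
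it contains a near piece if its offset from $u$ is at most $k/2$ in both coordinates, and a far piece otherwise.
A \emph{word} is a block that has the shape of a piece. There are three such shapes.

If the token $a$ is carried by the window $u$, let $\cW_a$ be the set of words shown by those pieces of $u$
that lie in some window carrying a token. If $a$ is owned by a single, let $\cW_a$ be empty.
For $s\in[1/2,1]$, let $T\sim\Ber(s)$ be a set of tokens independent of $(\xi,\bt)$, and put $\Omega:=(T,Y_T)$.
A word $\sigma$ is \emph{likely} for $a$ if $\Pr(\sigma\in\cW_a|\Omega)\ge e^{-\sqrt k}$.
At most $Je^{\sqrt k}$ words are likely for $a$.
The token $a$ is \emph{tied} if $\cW_a$ contains a word that is likely for $a$.
Let $\theta(s)$ be the expected number of tied tokens.

Let $\cD\sim\Ber(\rho)$, with $\rho:=k^{-3}$, be an independent set of words.
Let $\cE$ be the set of tokens whose pattern contains a word of $\cD$ as a subblock.
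A pattern contains at most $3k^2$ words, so $\E|\cE|\le3M/k$. Put
\[
G_a:=(T,\ \cD,\ Y_{T\setminus(\cE\cup\{a\})}),\qquad \pi_a:=\Pr(Y_a=1|G_a),
\]
and let $\iota_a$ be the indicator that $a$ is owned by a tile.

\begin{lemma}\label{le:flip}
Uniformly in $s$,
\[
\sum_a\E\Bigl[\one_{a\in T}\,\bigl|\E[\iota_a(Y_a-\beta)\,|\,G_a]\bigr|\Bigr]\le2\theta(s)+o(M).
\]
\end{lemma}
\begin{IEEEproof}
Let $\varphi$ be a function of $G_a$ with values in $[-1,1]$ that vanishes when $a\notin T$.
We write it as $\varphi(\Omega,\cD)$, and put $\varphi^+:=\varphi(\Omega,\cD\cup\cW_a)$.
Suppose that $a$ is owned by a tile. When $\cD$ is replaced by $\cD\cup\cW_a$, every other token of that tile falls into $\cE$.
So, given $\xi$, $T$, and $\cD$, the value $\varphi^+$ does not depend on the time of that tile. Hence
\begin{equation}
\E[\iota_a(Y_a-\beta)\varphi^+]=0.\label{eq:zero}
\end{equation}

Let $U$ be the event that $\iota_a=1$ and $a$ is not tied.
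Given $\Omega$, the law of $\cD\cup\cW_a$ restricted to $U$ has the density
\[
\Psi(\cD)=\E\bigl[\one_U\,\one_{\cW_a\subset\cD}\,\rho^{-|\cW_a|}\,\big|\,\Omega,\cD\bigr]
\]
with respect to $\Ber(\rho)$. The mean of $\Psi$ is $\Pr(U|\Omega)$.
Let $(U',\cW_a')$ be a conditionally independent copy of $(U,\cW_a)$ given $\Omega$.
On $U$, each word of $\cW_a$ belongs to $\cW_a'$ with probability less than $e^{-\sqrt k}$. Therefore
\[
\E[\Psi^2|\Omega]=\E\bigl[\one_U\one_{U'}\rho^{-|\cW_a\cap\cW_a'|}\,\big|\,\Omega\bigr]\le\Pr(U|\Omega)^2+\rho^{-J}Je^{-\sqrt k}.
\]
The last term is $o(1)$, because $\rho^{-J}=e^{O(\log^3k)}$. So $\Psi$ has variance $o(1)$.
When $a\in T$, the label $Y_a$ is a function of $\Omega$, and we obtain
\[
\E[\one_U(Y_a-\beta)\varphi^+]=\E[\one_U(Y_a-\beta)\varphi]+o(1).
\]
Replacing $\one_U$ by $\iota_a$ changes each side by at most $\Pr(a\text{ is tied})$.
By (\ref{eq:zero}), we get $\E[\iota_a(Y_a-\beta)\varphi]\le2\Pr(a\text{ is tied})+o(1)$.
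Maximizing over $\varphi$ and summing over $a$ proves the lemma.
\end{IEEEproof}

\subsection{Entropy of the Labels}
The next lemma says that any entropy missing from the labels is gained twice over by the code.

\begin{lemma}\label{le:key}
Let $\gamma\in\{1/2,1/6\}$. Suppose that $\sum_a\E Y_a=\gamma M+o(\Lambda)$ and that, uniformly in $s\in[1/2,1]$,
\begin{equation}
\sum_a\E\bigl[\one_{a\in T}|\pi_a-\gamma|\bigr]\le3\theta(s)+o(\Lambda).\label{eq:hyp}
\end{equation}
Then
\[
D_0+D_1\ge M(1-\log2)+\Gamma+2\bigl(Mh(\gamma)-H(Y)\bigr)-o(\Lambda).
\]
\end{lemma}
\begin{IEEEproof}
Let $j\ge2$. Since $0\le\theta(\cdot)\le M$, there are two consecutive values $s'<s$ among $1-i/j^2$, $0\le i\le j$,
with $\theta(s)\le\theta(s')+M/j$. Write $\theta:=\theta(s')$.
Some error terms below are divided by $s-s'=j^{-2}$.
They are $o(\Lambda)$ uniformly in $s$ and $s'$, and we let $j\to\infty$ so slowly that they remain $o(\Lambda)$.

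\emph{Step 1: the entropy of $Y$.}
Let $f(x):=H(Y_T|T)$ for $T\sim\Ber(x)$.
Take $T\sim\Ber(s)$, and obtain $T'\sim\Ber(s')$ by keeping each element of $T$ with probability $s'/s$.
Then $f(s)-f(s')=H(Y_{T\setminus T'}|Y_{T'},T,T')$.
Removing the labels of $\cE$ from both arguments changes this by $o(\Lambda)$.
By the chain rule, and since conditioning reduces entropy,
\[
f(s)-f(s')\ge\frac{s-s'}{s}\sum_a\E\bigl[\one_{a\in T}\,h(\pi_a)\bigr]-o(\Lambda).
\]
Concavity gives $h(x)\ge h(\gamma)-3|x-\gamma|$. From (\ref{eq:hyp}) and $s\ge1/2$, we get
\begin{equation}
\frac{f(s)-f(s')}{s-s'}\ge Mh(\gamma)-18\theta-o(\Lambda).\label{eq:slope}
\end{equation}
By (F3), $f(s')/s'$ is at least the left-hand side. Since $H(Y)\ge f(s')$ and $s'\to1$,
\begin{equation}
Mh(\gamma)-H(Y)\le18\theta+o(\Lambda).\label{eq:def}
\end{equation}

\emph{Step 2: a list of ties.}
Consider the ties at level $s'$, defined by $\Omega':=(T',Y_{T'})$.
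For each tied token, choose a piece that contributes a likely word to $\cW_a$.
This sorts the tied tokens into twelve classes: eight for the near pieces,
and four for a far piece lying entirely above, below, to the left of, or to the right of the window.
Fix a class whose expected size is at least $\theta/12$.
To each of its tokens we attach a rectangle, namely the piece if it is near, and the window if the piece is far.
These rectangles are distinct translates of one rectangle $\Pi$, and each meets fewer than $4|\Pi|$ of them.
So a maximal disjoint subfamily has expected total area at least $\theta/48$.

Let $\cK$ be the set of triples (tile index, window, piece) in this subfamily,
and let $F$ be the corresponding set of pairs (token, word shown by the piece).
Both sets have at most $3\Lambda/k$ elements. Hence $H(\cK)=o(\Lambda)$.
Given $\Omega'$, we can describe $F$ by naming its tokens and choosing one likely word for each. Hence $H(F|\Omega')=o(\Lambda)$.

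\emph{Step 3: the list has small entropy.}
We claim that
\begin{equation}
H(F)\le18\theta+o(\Lambda).\label{eq:HF}
\end{equation}
The set $F$ is a function of $(\xi,\cK)$, and $I(T';\xi,\bt,\cK)\le H(\cK)=o(\Lambda)$.
Apply (F2) to the law of $T'$ given $(\xi,\bt,\cK)$.
This yields a set $\tilde T\sim\Ber(s')$ that is independent of $(Y,F)$ and is at expected distance $o(\Lambda)$ from $T'$.
By (F1), $\Omega'$ has entropy $o(\Lambda)$ given $(\tilde T,Y_{\tilde T})$. Therefore $H(F|\tilde T,Y_{\tilde T})=o(\Lambda)$.

Let $g(x):=H(Y_T|T,F)$ for $T\sim\Ber(x)$ independent of $(Y,F)$. Then $f(x)-g(x)=I(F;T,Y_T)$, so that
\[
f(s')-g(s')\ge H(F)-o(\Lambda),\qquad f(s)-g(s)\le H(F).
\]
It follows that $g(s)-g(s')\ge f(s)-f(s')-o(\Lambda)$.
By (F3) and (\ref{eq:slope}), $g(s')\ge s'(Mh(\gamma)-18\theta)-o(\Lambda)$.
On the other hand, $f(s')\le s'\sum_aH(Y_a)\le s'Mh(\gamma)+o(\Lambda)$. Subtracting gives (\ref{eq:HF}).

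\emph{Step 4: hints.}
Let $\theta^*$ be the largest of $\theta$ and the expected numbers of repeated windows and of crossed windows in the eight scans.
Then $\chi\le2\theta^*$ in every scan. We give a scan and a hint system with $A\ge\theta^*/48$.
Note that a position in a tile, or the index of a token within its pattern, costs $O(\log k)$.

Suppose that $\theta^*=\theta$. We use the rectangles of Step 2.
By symmetry, assume that the pieces lie above their windows, and scan the rows.
\begin{itemize}
\item For near pieces, scan from bottom to top. The pattern of the window is known before the piece is reached.
The hint gives the index of its token, and $F$ gives the word.
\item For far pieces, scan from top to bottom. The word $\sigma$ of the piece is known before the window is reached.
At most $k^3Qq^{-\lfloor k/4\rfloor^2}$ tokens have a pattern that contains $\sigma$.
If $(a,\sigma)\in F$, then by the definition of $\cW_a$ the owner of $a$ owns one of them.
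So $F$ pairs $\sigma$ with at most $\ell k^3Qq^{-\lfloor k/4\rfloor^2}$ tokens.
The hint locates the piece and selects the token of the window among these.
Its length is $(\frac{15}{16}+o(1))k^2\log q$, which is within the allowance.
\end{itemize}

Suppose that $\theta^*$ counts repeated windows, say for the first scan.
At least half of them have the same top $k-1$ rows as a preceding window.
Attach to each such window the rectangle formed by those rows.
In the same scan, its pixels can be copied once the hint gives the offset.
A maximal disjoint subfamily gives $A\ge\theta^*/8$.

Suppose finally that $\theta^*$ counts crossed windows, say for the first scan.
For each crossed window $u$, fix $u'$ and the other tile as functions of $\xi$.
That tile is earlier with probability $1/4$. In this event, attach to $u$ the top $k-1$ pixels of its last column.
Scan the columns from left to right, so that $u'$ is known before these pixels are reached.
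A hint of length $O(r\log q+\log k)=o(k)$ names the token close to $u'$, which identifies the earlier tile.
It also gives the position in that tile of the token close to $u$, from whose pattern the $k-1$ pixels are read.
A maximal disjoint subfamily gives $A\ge\theta^*/16$.

\emph{Step 5.}
By Lemma~\ref{le:code} and (\ref{eq:HF}),
\[
D_0+D_1\ge M(1-\log2)+\Gamma+\theta^*\Bigl(\frac1{48}\Bigl(\frac{\log q}{17}-\log2\Bigr)-2\log2-36\Bigr)-o(\Lambda).
\]
Since $\log q\ge10^5$, the coefficient of $\theta^*$ exceeds $36$. Now (\ref{eq:def}) completes the proof.
\end{IEEEproof}

\begin{lemma}\label{le:cover}
We have $\U(\text{cover})\le e^{-M+o(\Lambda)}$.
If moreover $\U(\text{cover})\ge e^{-M-o(\Lambda)}$, then $\Gamma=o(\Lambda)$ and $D_0+D_1\le M(1-\log2)+o(\Lambda)$.
\end{lemma}
\begin{IEEEproof}
We use the labeling (L1). The items are independent under $\U$, so $D(P\|\U)=D_0+D_1+I(\xi_0;\xi_1|\bt)$.
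Each half of a cover determines $Y$, so the last term is at least $H(Y|\bt)$.
By the symmetry of $P$, the law of $Y$ given $\bt$ depends only on the numbers of tiles and of singles in $\xi_0$. Hence
\begin{equation}
D(P\|\U)\ge D_0+D_1+H(Y)-o(\Lambda).\label{eq:split}
\end{equation}
If $a$ is owned by a single, then $Y_a$ is a fair bit independent of $G_a$.
So $\E[\iota_a(Y_a-\frac12)|G_a]=\pi_a-\frac12$, and Lemma~\ref{le:flip} gives (\ref{eq:hyp}) with $\gamma=1/2$.
By Lemma~\ref{le:key} and (\ref{eq:split}),
\[
D(P\|\U)\ge M+\Gamma+\bigl(M\log2-H(Y)\bigr)-o(\Lambda).
\]
The two middle terms are nonnegative, which proves the first assertion.
If $D(P\|\U)\le M+o(\Lambda)$, both are $o(\Lambda)$, and (\ref{eq:split}) gives the bound on $D_0+D_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Put $c_w:=N(w|\bp)$ if $N(w|\bp)\le k$, and $c_w:=0$ otherwise.
By Stirling's formula, the patterns with $N(w|\bp)>k$ contribute a factor $e^{-o(mn)}$ to the product in the theorem.
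So we may replace $N(w|\bp)$ by $c_w$ in that product, and we may assume that $M\ge1$.

Place $B:=\lfloor m/L\rfloor\lfloor n/L\rfloor$ disjoint tiles in the torus.
Then $B\ell=(1-o(1))mn$ and $\Lambda\le2mn$.
We generate $\U$ by drawing a uniformly random block, cutting out its tiles, and choosing the tokens.
Suppose that the block lies in $\cT(\bp,k)$.
A pattern with $c_w\ge1$ is shown by at most $c_w$ windows,
so the windows choose distinct tokens with probability at least $\prod_wc_w!/c_w^{c_w}$.
The number of tokens left over is determined by the block and is at most $mn-B\ell=o(mn)$.
If it equals $b$, then $b$ singles complete a cover with probability $b!/M^b\ge e^{-o(mn)}$.
Summing over $b$ and using Lemma~\ref{le:cover}, we get
\[
\frac{|\cT(\bp,k)|}{q^{mn}}\prod_w\frac{c_w!}{c_w^{c_w}}\le e^{-M+o(mn)}.
\]
Since $M=\sum_wc_w$, this is the assertion.
\end{IEEEproof}

\section{Tightness of the Bound}\label{sec:tight}
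\begin{theorem}\label{th:tight}
Let $q$ be fixed with $\log q\ge10^5$, let $mn=q^{k^2}$, and let $m,n\ge k^2$.
If $\delta_k\to0$ sufficiently slowly as $k\to\infty$, then the number of blocks in $\cX^{[m,n]}$
in which at least $(1-\delta_k)mn$ distinct patterns occur is $(q/e+o(1))^{mn}$.
One type class of such blocks already has size $(q/e+o(1))^{mn}$.
\end{theorem}

We need one more lemma. Two given windows of a uniformly random tile agree with probability $1/Q$,
so all its windows are distinct with probability $1-o(1)$.
Let $V$ be uniform among the tiles with distinct windows, and let $S(V)$ be its set of patterns.

\begin{lemma}\label{le:plant}
Let $1/7\le x\le6/7$ and $\varepsilon:=\ell/Q$, and let $R\sim\Ber(x)$ be a set of patterns independent of $V$.
Then $R\cup S(V)$ can be coupled with $\Ber(x+(1-x)\varepsilon)$,
and $R\setminus S(V)$ can be coupled with $\Ber(x-x\varepsilon)$, each at expected distance $o(\ell)$.
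\end{lemma}
\begin{IEEEproof}
The second assertion follows from the first by taking complements.
Let $x':=x+(1-x)\varepsilon$ and $\kappa:=(1-x)^2/(x'(1-x'))\le6+o(1)$.
Let $V'$ be an independent copy of $V$, and put $\nu:=|S(V)\cap S(V')|$.
The density of $R\cup S(V)$ with respect to $\Ber(x')$ has second moment
\begin{equation}
\E\prod_w\Bigl(1+\kappa(\one_{w\in S(V)}-\varepsilon)(\one_{w\in S(V')}-\varepsilon)\Bigr)
\le e^{-\kappa\ell\varepsilon(1-2\varepsilon)}\,\E(1+\kappa')^{\nu},\label{eq:second}
\end{equation}
where $1+\kappa':=(1+\kappa)e^{2\kappa\varepsilon}\le8$.
Here we bounded the $\nu$ factors of the intersection by $1+\kappa$, and used $1+y\le e^y$ for the others.
The last expectation is the sum, over all sets $\cA$ of windows, of $\kappa'^{|\cA|}$
times the probability that the patterns of $V$ at $\cA$ all occur in $V'$.
The sets with $|\cA|\le1$ contribute at most $1+(1+o(1))\kappa\ell\varepsilon$.

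If $|\cA|\ge2$, select windows of $\cA$ one at a time, each covering at least $k$ new pixels, for as long as possible.
Their union has $k^2+d$ pixels for some $d\ge k$, and at most $2d/k$ windows are selected.
By choosing their positions in $V'$, we see that the probability is at most $2\ell^{2d/k}q^{-k^2-d}$.
Every window of $\cA$ has fewer than $k$ pixels outside the union, and at most $25d$ windows have this property.
Indeed, if $d<k^2/2$, they are within $d/k+1$ steps of the first selected window in each coordinate.
If $d\ge k^2/2$, each has at least half of its pixels in the union, so there are at most $2(k^2+d)$ of them.
Hence these sets contribute at most
\[
\frac2Q\sum_{d\ge k}(\ell+1)^{4d/k}\,8^{25d}q^{-d}=o(1/Q).
\]
So (\ref{eq:second}) is $1+o(\ell^2/Q)$. The relative entropy is at most its logarithm, and (F2) completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:tight}]
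The frequency vector of such a block is within distance $2\delta_kQ$ of the all-ones vector.
So the blocks fall into $e^{o(Q)}$ type classes, and Corollary~\ref{co:db} gives the upper bound.
For the same reason, the last assertion follows from the lower bound.
We shall use the fact that if a random object with $e^{O(Q)}$ possible values has entropy $H_0$
and lies in a given set with probability $1-o(1)$, then that set has at least $e^{H_0-o(Q)}$ elements.

\emph{Step 1: covering two thirds of the patterns.}
Let $B:=\lfloor2Q/(3\ell)\rfloor$.
We construct sets $R_i\sim\Ber(\frac16+i\varepsilon)$ for $0\le i\le B$, and tiles $\bV=(V_1,\dots,V_B)$.
Given $R_{i-1}$, define $x$ by $x(1-\varepsilon)=\frac16+(i-1)\varepsilon$.
By Lemma~\ref{le:plant}, move $R_{i-1}$ to a set $R'$ with the law of $R\setminus S(V)$.
Draw $V_i$ from the law of $V$ given $R\setminus S(V)=R'$.
Then $R'\cup S(V_i)$ has the law of $R\cup S(V)$, and by Lemma~\ref{le:plant} we move it to $R_i$.
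Each move uses fresh randomness. We obtain
\begin{equation}
\E\Bigl\|\one_{R_0}+\sum_{i}\one_{S(V_i)}-\one_{R_B}\Bigr\|_1=o(Q).\label{eq:chain}
\end{equation}
Given $V$, the relative entropy of $R\setminus S(V)$ with respect to $\Ber(x)$ is $-\ell\log(1-x)$, and this bounds $I(V;R\setminus S(V))$.
So the entropy of $V_i$ given $R_0$ and the preceding tiles is at least $L^2\log q+\ell\log(1-x)-o(1)$. Therefore
\begin{equation}
\frac{H(R_0,\bV)}{Q}\ge h\Bigl(\frac16\Bigr)+\frac23\log q+\int_{1/6}^{5/6}\log(1-x)\,dx-o(1)
=\frac23(\log q-1)+\frac13\log6-o(1).\label{eq:H1}
\end{equation}
By (\ref{eq:chain}), all but $o(Q)$ elements of $R_0$ lie, on average, among the $Q/3+o(Q)$ patterns that do not occur in $\bV$.
So $H(R_0|\bV)\le\frac Q3\log2+o(Q)$, and $H(\bV)\ge\eta Q-o(Q)$ with $\eta:=\frac23(\log q-1)+\frac13\log3$.

Hence there are $e^{\eta Q-o(Q)}$ sequences of $B$ tiles in which only $o(Q)$ windows show a pattern that occurs more than once.
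At the cost of a factor $e^{o(Q)}$, we may fix the set of such patterns and the number of such windows.
Put $c_w:=0$ for these patterns and $c_w:=1$ for all others, and let $b$ be the number of tokens left over.
Then $M=Q-o(Q)$, $b=Q/3+o(Q)$, $\Lambda=O(Q)$, and
\[
\U(\text{cover})\ge e^{\eta Q-o(Q)}\,q^{-BL^2}\,b!/M^b=e^{-M-o(Q)}.
\]
So the second part of Lemma~\ref{le:cover} applies to this system of tokens.
Under $P$, the tiles are uniformly distributed over at least $e^{\eta Q-o(Q)}$ sequences.

\emph{Step 2: a quarter of the tiles covers a nearly uniform set.}
We use the labeling (L2), so that $\sum_a\E Y_a=M/6+o(Q)$.
Let $\cA$ be any set of tokens with label $0$, chosen as a function of $Y$.
Let $y_1$ and $y_2$ be the expected numbers of its tokens owned by singles and by tiles, respectively.
Consider a single whose time is $t\in(1/4,1/2)$. The earlier items and the times determine $Y$.
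The token of this single lies in $\cA$ with probability $y_1/b$.
By Chebyshev's inequality, the number of tokens not owned by earlier items is $(1-t+o(1))M$ with probability $1-o(1)$.
The expected number of those in $\cA$ is $(1-t)(y_1+\frac43y_2)+O(1)$.
By symmetry, $\Gamma_i=\Gamma/b=o(1)$. So Pinsker's inequality gives $y_1/b=(y_1+\frac43y_2)/M+o(1)$,
that is, $y_1=\frac25(y_1+y_2)+o(Q)$. Since $\cA$ was arbitrary,
\[
\sum_a\E\Bigl|\Pr(\iota_a=0|Y)-\tfrac25(1-Y_a)\Bigr|=o(Q).
\]
Now $G_a$ is a function of $Y$ and of variables independent of $(\xi,\bt)$.
Hence $\Pr(\iota_a=0|G_a)$ equals $\frac25(1-\pi_a)$, up to errors whose expected absolute values sum to $o(Q)$.
Up to such errors,
\[
\E[\iota_a(Y_a-\tfrac14)|G_a]=\pi_a-\tfrac14+\tfrac1{10}(1-\pi_a)=\tfrac9{10}\bigl(\pi_a-\tfrac16\bigr).
\]
Thus Lemma~\ref{le:flip} gives (\ref{eq:hyp}) with $\gamma=1/6$.
Lemmas~\ref{le:key} and~\ref{le:cover} now yield $H(Y)\ge Mh(1/6)-o(Q)$.
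Regard $Y$ as a set of patterns. Its relative entropy with respect to $\Ber(1/6)$ is $o(Q)$,
so by (F2) the two can be coupled at expected distance $o(Q)$.

Let $\bV^*$ be the subsequence of the tiles of $\xi$ with time less than $1/4$.
Sort the tokens into five sets: those of the singles, and those of the tiles in each quarter of $[0,1)$.
The expected proportions are $\frac13+o(1)$ and four times $\frac16+o(1)$,
so this partition has entropy at most $Q(\frac13\log3+\frac23\log6)+o(Q)$.
The four quarters have the same law, and the tiles have total entropy at least $\eta Q-o(Q)$ given $\bt$. Hence
\begin{equation}
H(\bV^*|Y)\ge\frac Q4\Bigl(\eta-\frac13\log3-\frac23\log6\Bigr)-o(Q)=\frac Q6\Bigl(\log\frac q6-1\Bigr)-o(Q).\label{eq:H2}
\end{equation}

\emph{Step 3: covering the remaining third.}
Return to the chain of Step 1. Move $R_0$, at expected distance $o(Q)$, to a set with the law of $Y$.
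Then draw tiles $\bV'$ from the law of $\bV^*$ given that set.
In the same way, and with fresh randomness, draw tiles $\bV''$ from the complement of $R_B$, whose law is $\Ber(\frac16+o(1))$.
By (\ref{eq:chain}), the expected number of patterns missing from $(\bV,\bV',\bV'')$ is $o(Q)$.
By (F1), $H(R_0|\bV')=o(Q)$. So (\ref{eq:H1}) and (\ref{eq:H2}) give
\[
\frac{H(\bV,\bV',\bV'')}{Q}\ge\frac23(\log q-1)+\frac13\log6+\frac13\Bigl(\log\frac q6-1\Bigr)-o(1)=\log q-1-o(1).
\]
The number of tiles differs from $Q/L^2$ by $o(Q/L^2)$ in the mean.
Place them in the torus in order, discard any surplus, and fill the other pixels with a fixed symbol.
This loses $o(Q)$ entropy and $o(Q)$ patterns on average.
The resulting block has entropy at least $Q(\log q-1)-o(Q)$.
If $\delta_k\to0$ slowly enough, it misses at most $\delta_kQ$ patterns with probability $1-o(1)$, and the lower bound follows.
\end{IEEEproof}

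\section{Conclusion}
For every fixed alphabet with $\log q\ge10^5$, and for tori whose sides are at least $k^2$,
we bounded the size of all 2D type classes as the subblock size $k$ tends to infinity.
Each distinct subblock reduces the cost of the index into the class by at least one nat, up to $o(1)$ per pixel.
In particular, the growth rate of de Bruijn tori is at most $q/e$, which is below the rate of de Bruijn sequences.
We also proved that $q/e$ is the exact growth rate of nearly perfect maps.
Our argument does not decide whether Theorem~\ref{th:main} holds for all $q\ge3$,
or whether the number of binary de Bruijn tori is $e^{o(mn)}$.

\begin{thebibliography}{19}
\bibitem{DB10}
D.~Dub\'e and V.~Beaudoin, ``Lossless data compression via substring enumeration,''
in {\em Proc. Data Compression Conference}, pp.~229--238, 2010.

\bibitem{Yo11}
H.~Yokoo, ``Asymptotic optimal lossless compression via the CSE technique,''
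in {\em Proc. Data Compression, Communications and Processing}, pp.~11--18, 2011.

\bibitem{OM17}
T.~Ota and H.~Morita, ``Two-dimensional source coding by means of subblock enumeration,'' arXiv:1701.06733, 2017.

\bibitem{AB51}
T.~van Aardenne-Ehrenfest and N.~G. de~Bruijn, ``Circuits and trees in oriented linear graphs,''
{\em Simon Stevin}, vol.~28, pp.~203--217, 1951.

\bibitem{Wh55}
P.~Whittle, ``Some distribution and moment formulae for the Markov chain,''
{\em J. Roy. Statist. Soc. Ser. B}, vol.~17, pp.~235--242, 1955.

\bibitem{BDS16}
Y.~Baryshnikov, J.~Duda, and W.~Szpankowski, ``Types of Markov fields and tilings,''
{\em IEEE Trans. Inform. Theory}, vol.~62, 2016.

\bibitem{DL22}
J.~Ding and H.~Liu, ``Shotgun assembly threshold for lattice labeling model,'' arXiv:2205.01327, 2022.

\bibitem{NY25}
B.~Narayanan and C.~Yap, ``Reconstructing random pictures,''
{\em Random Structures \& Algorithms}, vol.~66, no.~1, 2025.

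\bibitem{DPZ23}
Y.~Demidovich, Y.~Panichkin, and M.~Zhukovskii, ``Reconstruction of graph colourings,'' arXiv:2308.01671, 2023.

\bibitem{RS62}
I.~S. Reed and R.~M. Stewart, ``Note on the existence of perfect maps,''
{\em IRE Trans. Inform. Theory}, vol.~8, pp.~10--12, 1962.

\bibitem{FFMS85}
C.~T. Fan, S.~M. Fan, S.~L. Ma, and M.~K. Siu, ``On de Bruijn arrays,''
{\em Ars Combinatoria}, vol.~19A, pp.~205--213, 1985.

\bibitem{HI93}
G.~Hurlbert and G.~Isaak, ``On the de Bruijn torus problem,''
{\em J. Combin. Theory Ser. A}, vol.~64, pp.~50--62, 1993.

\bibitem{Ra97}
J.~Radhakrishnan, ``An entropy proof of Bregman's theorem,''
{\em J. Combin. Theory Ser. A}, vol.~77, pp.~161--164, 1997.

\bibitem{Lu17}
Z.~Luria, ``New bounds on the number of $n$-queens configurations,'' arXiv:1705.05225, 2017.

\bibitem{MNSZ22}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of the spread lemma,'' arXiv:2209.11347, 2022.

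\bibitem{KKMPSU17}
S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke,
``Reed--Muller codes achieve capacity on erasure channels,'' {\em IEEE Trans. Inform. Theory}, vol.~63, 2017.

\bibitem{MP14}
K.~McGoff and R.~Pavlov, ``Random $\mathbb Z^d$-shifts of finite type,'' arXiv:1408.4086, 2014.

\bibitem{Ma86}
K.~Marton, ``A simple proof of the blowing-up lemma,''
{\em IEEE Trans. Inform. Theory}, vol.~32, pp.~445--446, 1986.

\bibitem{Ha78}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,''
{\em Information and Control}, vol.~36, pp.~133--156, 1978.
\end{thebibliography}

\end{document}
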